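\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\var}{var}

\title{An Elementary Analysis of the Identifying\\
Regulation with Adversarial Surrogates Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given noisy observations of a dynamical system, the Identifying
Regulation with Adversarial Surrogates~(IRAS) algorithm searches for a
quantity that the system conserves. For a linear first integral and
Gaussian data, Teichner, Meir, and Margaliot determined when the first
integral is a steady-state of IRAS, and gave conditions for local
convergence to it. We prove these results directly from the definition
of the algorithm, without inverting a matrix or computing a spectrum.
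The steady-state theorem reduces to comparing two sums that differ in
one coefficient. Convergence follows by projecting a single optimality
condition. This argument also shows that, under the same conditions, the
convergence is global.
\end{abstract}

\section{Introduction}
A first integral of a dynamical system is a function of the state whose
value does not change as the state evolves. A simple example is the
total mass in a closed compartmental system. When the equations of motion
are not available, one may try to learn such a function from
measurements~\cite{LiuTegmark,Alet}. The IRAS algorithm~\cite{IRAS} does
this by comparing the variance of a candidate function on the data with
its variance on surrogate data, which an adversary reweights in every
iteration. An extension to time-varying set-points appears
in~\cite{IDRAS}.

Teichner, Meir, and Margaliot~\cite{TMM} studied IRAS for Gaussian data
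with a linear first integral. Their main theorem~\cite[Thm.~3]{TMM} says
that the first integral is a steady-state exactly when the surrogate
variance is below the signal variance. They also proved convergence in
one iteration from special initial conditions~\cite[Prop.~4]{TMM}, and
local convergence~\cite[Prop.~5]{TMM}. We know of no other proofs of
these results.

The last step in their proof of the main theorem is short, but it rests
on a chain of reductions. The weight is found in closed form, the
reweighted Gaussian density is computed, and its covariance is extracted
with the Sherman--Morrison--Woodbury formula. The minimization is then
converted to a generalized eigenvalue problem, whose spectrum is
determined. Local convergence further requires solving a quadratic
equation for two perturbed eigenvalues, and a Taylor expansion of the
dominant eigenvector.

Here, these steps are replaced by two observations. First, the surrogate
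density is a product, and the adversary merely exchanges one of its
factors. The main theorem can then be read off from the cost function.
Second, the optimality condition shows that the error vector after an
iteration is a scalar multiple of the error vector before it. The scalar
is bounded using only the fact that the optimal cost is at most one. As
nothing is linearized, the initial error need not be small.

The device of projecting an eigenvector equation and dividing by a gap
goes back to the $\sin\Theta$ theorem of Davis and Kahan~\cite{DK}.
Cai {\it et al.}~\cite{Cai} applied that theorem to
self-consistent-field~(SCF) iterations, and sharp local rates for SCF are
given in~\cite{BLL}. The link between IRAS and SCF is due
to~\cite{TMM}. Our proofs do not invoke any result from these papers.

We write $A'$ for the transpose of~$A$, $I_n$ for the identity matrix,
and $\|\cdot\|$ for the Euclidean norm. A vector of norm one is called
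normalized. Throughout, $n\geq2$.

Section~\ref{sec:iras} recalls the algorithm, and Section~\ref{sec:main}
states the model and the results. Section~\ref{sec:app}, on which the
main results do not depend, applies the method to a model of ribosome
flow. Section~\ref{sec:disc} concludes. The proofs are collected in the
Appendix.

\section{IRAS Algorithm}\label{sec:iras}
We describe IRAS as formulated in~\cite{TMM}, for linear candidates
$g(z;\theta)=\theta'z$. The data is a random vector $z\in\R^n$ with a
probability density function~(PDF) and a positive-definite covariance
matrix~$\Sigma$. Let
\[
 s(\theta):=\var(\theta'z)=\theta'\Sigma\theta .
\]
The user chooses a surrogate PDF~$f_{\bar z}$ and a
vector~$\theta^0\neq0$. Iteration~$i$ starts from $p:=\theta^{i-1}$ and
has two steps.

{\bf Step 1.} Let $\tilde z$ be a random vector with PDF
\[
 f_{\tilde z}(y)=f_{\bar z}(y)\,\zeta(p'y),
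\]
where the weight $\zeta:\R\to\R_+$ is chosen so that $p'\tilde z$ has the
same distribution as~$p'z$. Let
$\tilde s_p(\theta):=\var(\theta'\tilde z)$.

{\bf Step 2.} Take $\theta^i$ to be a minimizer, over $\theta\ne0$, of
\[
 R_p(\theta):=s(\theta)/\tilde s_p(\theta).
\]

As noted in~\cite{TMM}, the requirement in Step~1 gives
\begin{equation}\label{eq:one}
 R_p(p)=1 .
\end{equation}
Neither step is affected by rescaling $p$ or~$\theta$, so we normalize
all the iterates and identify $\theta$ with~$-\theta$. A vector~$p$ is a
\emph{steady-state} if Step~2 must return it, that is, if $\pm p$ are the
only normalized minimizers of~$R_p$. This is the notion used
in~\cite{TMM}, where it appears as the simplicity of a dominant
eigenvalue. Our convergence results hold however ties in Step~2 are
broken.

\section{Main Results}\label{sec:main}
We need one auxiliary fact.

\begin{Lemma}\label{lem:var}
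Let $f_{\bar z}$ be Gaussian with covariance $\bar\sigma^2I_n$,
$\bar\sigma>0$, and let $p$ be normalized. Then Step~1 is well-defined,
and
\begin{equation}\label{eq:var}
 \tilde s_p(\theta)=s(p)(p'\theta)^2
   +\bar\sigma^2\bigl(\|\theta\|^2-(p'\theta)^2\bigr).
\end{equation}
\end{Lemma}

For the model below, \eqref{eq:var} is equivalent to the covariance
formula in~\cite[Prop.~2]{TMM}; it is the derivation that differs.
By~\eqref{eq:var}, $R_p$ is continuous on the unit sphere, so the minimum
in Step~2 is attained.

\subsection{The model}
The setting is that of~\cite{TMM}. Fix a normalized $v\in\R^n$ (denoted
there by~$v^1$), let $H:=\{x\mid v'x=0\}$, and let $P:=I_n-vv'$ be the
orthogonal projection onto~$H$. The data is Gaussian with mean zero and
covariance
\[
 \Sigma=\sigma^2vv'+P,\qquad \sigma\in(0,1).
\]
Thus, a signal with unit variance lies in~$H$, and noise with
variance~$\sigma^2$ perturbs the first integral~$v'z$. The surrogate is
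Gaussian with mean zero and covariance~$\bar\sigma^2I_n$, where
$\bar\sigma>0$.

The error of a normalized estimate~$\theta$ is measured by $\|P\theta\|$,
the sine of its angle with~$v$. In particular, IRAS converges to~$v$ if
and only if~(iff) $\|P\theta^i\|\to0$.

\subsection{Analysis}
We begin with the main theorem of~\cite{TMM}.

\begin{Theorem}\label{thm:main}
The vector $v$ is a steady-state of IRAS iff $\bar\sigma<1$.
\end{Theorem}

Next, consider initial conditions in~$H$. The following
is~\cite[Prop.~4]{TMM}, without its assumption that~$\bar\sigma<1$.

\begin{Proposition}\label{prop:one}
If $\sigma<\bar\sigma$ and $\theta^0\in H$, then $\theta^1=\pm v$.
\end{Proposition}

The next result covers every other initial condition.

\begin{Proposition}\label{prop:conv}
Suppose that
\begin{equation}\label{eq:cond}
 2\bar\sigma^2<1+\sigma^2
\end{equation}
and that $\theta^0\notin H$. Then
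$\|P\theta^i\|\leq\kappa^i\|P\theta^0\|$ for all $i\geq1$, where
\[
 \kappa:=\frac{\max\{\bar\sigma^2-\sigma^2,\;s(\theta^0)-\bar\sigma^2\}}
              {1-\bar\sigma^2}\in[0,1).
\]
In particular, IRAS converges to~$v$.
\end{Proposition}

This contains~\cite[Prop.~5]{TMM}, which assumes
both~\eqref{eq:cond} and $\sigma<\bar\sigma<1$, and takes $\theta^0$
proportional to $v+\varepsilon u$, with $u$ a basis vector of~$H$ and
$|\varepsilon|$ sufficiently small. Under those assumptions on the
variances, Props.~\ref{prop:one} and~\ref{prop:conv} together give
convergence from \emph{every} initial condition.

\begin{Remark}\label{rem:sharp}
The threshold in~\eqref{eq:cond} cannot be raised. If $\bar\sigma<1$,
then
\[
 \lim_{\theta^0\to v}\frac{\|P\theta^1\|}{\|P\theta^0\|}
 =\frac{|\bar\sigma^2-\sigma^2|}{1-\bar\sigma^2},
\]
in agreement with the Taylor coefficient found in~\cite{TMM}. For
$1+\sigma^2<2\bar\sigma^2<2$ the limit exceeds one, so $v$ is an unstable
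steady-state.
\end{Remark}

\section{An Application}\label{sec:app}
The ribosome flow model on a ring~(RFMR)~\cite{RFMR} describes the
ribosome densities $x_j\in[0,1]$ at $n$ sites of a circular mRNA by
\[
 \dot x_j=r_{j-1}x_{j-1}(1-x_j)-r_jx_j(1-x_{j+1}),
\]
where the $r_j$ are transition rates and the indices are cyclic. The
right-hand sides sum to zero, so $v'x$ is a first integral for
$v:=n^{-1/2}\begin{bmatrix}1&\dots&1\end{bmatrix}'$. A simulation
in~\cite{TMM} recovers this vector with $\bar\sigma$ somewhat larger than
the noise level. Such data is neither Gaussian nor isotropic on~$H$, so
it lies outside the model of Section~\ref{sec:main}. However,
Lemma~\ref{lem:var} requires neither property.

Let $x$ be drawn uniformly from finitely many samples of one trajectory,
and let $z=x+\eta$, where $\eta$ is independent Gaussian noise with
covariance~$\sigma^2I_n$, $\sigma>0$. Then $\Sigma=C+\sigma^2I_n$, where
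the covariance~$C$ of~$x$ satisfies $Cv=0$. Define $H$ and $P$ as before,
and let
\[
 \gamma:=\min\{\theta'C\theta\mid\theta\in H,\ \|\theta\|=1\}.
\]
Take a Gaussian surrogate with any mean and
covariance~$\bar\sigma^2I_n$.

\begin{Proposition}\label{prop:rfmr}
If $\sigma^2<\bar\sigma^2<\sigma^2+\gamma/2$, then IRAS, applied to the
distribution of~$z$, converges to~$v$ from every initial condition.
\end{Proposition}

Thus, if the samples vary in every direction of~$H$, any surrogate
variance slightly above the noise variance succeeds.

\section{Discussion}\label{sec:disc}
For an isotropic Gaussian surrogate, the adversary in IRAS changes the
distribution of one coordinate and nothing else. This makes the
steady-state theorem of~\cite{TMM} visible in the cost function, and one
projected optimality condition then gives global convergence.

Like the analysis in~\cite{TMM}, ours assumes exact distributions and
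exact minimization. The effect of estimating the weight and the variances
from a finite sample is not treated here. Neither are nonlinear
candidates, for which the surrogate need not factor along the current
estimate.

\section*{Appendix: Proofs}
\emph{Proof of Lemma~\ref{lem:var}.}
Use orthonormal coordinates with $y_1=p'y$. Then
$f_{\bar z}(y)=\phi_1(y_1)\cdots\phi_n(y_n)$, where each $\phi_j$ is a
Gaussian PDF with variance~$\bar\sigma^2$. Step~1 changes only the first
factor, to~$\phi_1\zeta$, and requires it to be the PDF of~$p'z$. This is
possible because $\phi_1>0$. Hence, the coordinates of~$\tilde z$ are
independent, with variances $s(p),\bar\sigma^2,\dots,\bar\sigma^2$, which
gives~\eqref{eq:var}.\hfill\qed

\medskip
\emph{Proof of Thm.~\ref{thm:main}.}
Since $s(v)=\sigma^2$, \eqref{eq:var} gives
\[
 R_v(\theta)=\frac{\sigma^2(v'\theta)^2+\|P\theta\|^2}
                  {\sigma^2(v'\theta)^2+\bar\sigma^2\|P\theta\|^2}.
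\]
This equals one at $\pm v$. Every other normalized~$\theta$ has
$P\theta\neq0$, so for it $R_v(\theta)>1$ iff
$\bar\sigma<1$.\hfill\qed

\medskip
\emph{Proof of Prop.~\ref{prop:one}.}
Let $p=\theta^0\in H$, so that $s(p)=1$. Write
$\theta=\alpha v+\beta p+w$, with $w$ orthogonal to $v$ and~$p$.
By~\eqref{eq:var},
\[
 R_p(\theta)=\frac{\sigma^2\alpha^2+\beta^2+\|w\|^2}
                  {\bar\sigma^2\alpha^2+\beta^2+\bar\sigma^2\|w\|^2}.
\]
This is the average of $\sigma^2/\bar\sigma^2$, $1$, and
$1/\bar\sigma^2$, weighted by the three terms of the denominator. The
first number is strictly the smallest, so the minimum is attained exactly
when $\beta=0$ and $w=0$.\hfill\qed

\medskip
\emph{Proof of Prop.~\ref{prop:conv}.}
Let $p=\theta^{i-1}$, $q=\theta^i$, and $\lambda=R_p(q)$.
By~\eqref{eq:one}, $0<\lambda\leq1$. The function $s-\lambda\tilde s_p$
is nonnegative on~$\R^n$ and vanishes at~$q$, so its gradient vanishes
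there. By~\eqref{eq:var}, this reads
\begin{equation}\label{eq:grad}
 \Sigma q=\lambda\bar\sigma^2q+\lambda(s(p)-\bar\sigma^2)(p'q)\,p .
\end{equation}
Apply $P$, and use $P\Sigma=P$, to get
\begin{equation}\label{eq:proj}
 (1-\lambda\bar\sigma^2)\,Pq=\lambda(s(p)-\bar\sigma^2)(p'q)\,Pp .
\end{equation}
We have $\lambda\leq1$, $|p'q|\leq1$, and, by~\eqref{eq:cond},
$\bar\sigma<1$. Therefore,
\begin{equation}\label{eq:step}
 \|Pq\|\leq\frac{|s(p)-\bar\sigma^2|}{1-\bar\sigma^2}\,\|Pp\| .
\end{equation}

On the unit sphere, $s(\theta)=\sigma^2+(1-\sigma^2)\|P\theta\|^2$. As
$\theta^0\notin H$, this gives $\sigma^2\leq s(\theta^0)<1$, which
together with~\eqref{eq:cond} yields $\kappa\in[0,1)$. It also shows that
if $\|Pp\|\leq\|P\theta^0\|$, then $\sigma^2\leq s(p)\leq s(\theta^0)$,
and so $\|Pq\|\leq\kappa\|Pp\|$ by~\eqref{eq:step}. Induction on~$i$
finishes the proof.\hfill\qed

\medskip
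\emph{Proof of Remark~\ref{rem:sharp}.}
In deriving \eqref{eq:proj} and~\eqref{eq:step},
condition~\eqref{eq:cond} was used only to ensure that $\bar\sigma<1$.
Let $p\to v$, with $p\neq v$. By~\eqref{eq:step}, $q\to v$ for a suitable
choice of signs. Hence, $p'q\to1$, $s(p)\to\sigma^2$, and
$\lambda=R_p(q)\to R_v(v)=1$. Now take norms
in~\eqref{eq:proj}.\hfill\qed

\medskip
\emph{Proof of Prop.~\ref{prop:rfmr}.}
Define $p,q,\lambda$ as in the proof of Prop.~\ref{prop:conv}. The bound
$0<\lambda\leq1$ and Eq.~\eqref{eq:grad} still hold, as they rely only
on~\eqref{eq:one} and~\eqref{eq:var}. Let
$\delta:=\bar\sigma^2-\sigma^2\in(0,\gamma/2)$.

On the unit sphere, $s\geq\sigma^2=s(v)$, and by~\eqref{eq:var} the
values of~$\tilde s_p$ lie between $s(p)$ and~$\bar\sigma^2$. If
$s(p)>\bar\sigma^2$, then $\lambda\leq R_p(v)\leq\sigma^2/\bar\sigma^2$,
so
\[
 s(q)=\lambda\tilde s_p(q)\leq(\sigma^2/\bar\sigma^2)\,s(p).
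\]
If $s(p)\leq\bar\sigma^2$, then
$s(q)\leq\tilde s_p(q)\leq\bar\sigma^2$. Consequently, from some
iteration on, $\sigma^2\leq s(p)\leq\bar\sigma^2$, and thus
$|s(p)-\bar\sigma^2|\leq\delta$.

For these iterations, take the inner product of~\eqref{eq:grad}
with~$Pq$. Since $\Sigma v=\sigma^2v$, the left-hand side becomes
$(Pq)'\Sigma(Pq)$, so
\[
 (\gamma+\sigma^2)\|Pq\|^2
 \leq\bar\sigma^2\|Pq\|^2+\delta\|Pq\|\,\|Pp\| .
\]
Hence, $\|Pq\|\leq\frac{\delta}{\gamma-\delta}\|Pp\|$, and
$\frac{\delta}{\gamma-\delta}<1$.\hfill\qed

\begin{thebibliography}{9}
\bibitem{LiuTegmark}
Z.~Liu and M.~Tegmark, ``Machine learning conservation laws from
trajectories,'' \emph{Phys. Rev. Lett.}, vol.~126, no.~18, p.~180604,
2021.

\bibitem{Alet}
F.~Alet, D.~Doblar, A.~Zhou, J.~Tenenbaum, K.~Kawaguchi, and C.~Finn,
``Noether networks: meta-learning useful conserved quantities,''
\emph{Advances in Neural Information Processing Systems}, vol.~34,
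pp.~16384--16397, 2021.

\bibitem{IRAS}
R.~Teichner, A.~Shomar, O.~Barak, N.~Brenner, S.~Marom, R.~Meir, and
D.~Eytan, ``Identifying regulation with adversarial surrogates,''
\emph{Proc. Natl. Acad. Sci. USA}, vol.~120, no.~12, p.~e2216805120,
2023.

\bibitem{IDRAS}
R.~Teichner, N.~Brenner, and R.~Meir, ``Identifying dynamic regulation
with adversarial surrogates,'' arXiv:2311.17783, 2023.

\bibitem{TMM}
R.~Teichner, R.~Meir, and M.~Margaliot, ``Analysis of the identifying
regulation with adversarial surrogates algorithm,'' \emph{IEEE Control
Systems Letters}, vol.~8, 2024. Results are numbered as in
arXiv:2405.02953.

\bibitem{DK}
C.~Davis and W.~M. Kahan, ``The rotation of eigenvectors by a
perturbation.~III,'' \emph{SIAM J. Numer. Anal.}, vol.~7, no.~1,
pp.~1--46, 1970.

\bibitem{Cai}
Y.~Cai, L.-H. Zhang, Z.~Bai, and R.-C. Li, ``On an eigenvector-dependent
nonlinear eigenvalue problem,'' \emph{SIAM J. Matrix Anal. Appl.},
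vol.~39, no.~3, pp.~1360--1382, 2018.

\bibitem{BLL}
Z.~Bai, R.-C. Li, and D.~Lu, ``Sharp estimation of convergence rate for
self-consistent field iteration to solve eigenvector-dependent nonlinear
eigenvalue problems,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~43, no.~1,
pp.~301--327, 2022.

\bibitem{RFMR}
A.~Raveh, Y.~Zarai, M.~Margaliot, and T.~Tuller, ``Ribosome flow model on
a ring,'' \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.}, vol.~12,
no.~6, pp.~1429--1439, 2015.
\end{thebibliography}

\end{document}
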